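# PIECEWISE LINEAR CONTROLS BEYOND SECOND ORDER: ERROR ESTIMATES FOR ALMOST EVERY TARGET IN A QUASILINEAR ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained tracking problem for a smooth quasilinear elliptic equation in a smooth convex domain is discretized by continuous piecewise linear controls on quasi-uniform meshes. We consider local solutions that satisfy the second-order sufficient condition and meet the nonzero bounds transversally. Along a geometrically refined sequence of meshes and for almost every target, the error caused in the state, the adjoint state and the post-processed control has every order below 5/2 in two dimensions and below 3 in three dimensions. A fully discrete scheme with quadratic states attains these orders. If the optimal control has a kink, the exponent 3 cannot be raised. For the Poisson equation on locally uniform plane meshes, 5/2 cannot be raised either, and exceptional targets admit only the order 2.

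**AMS subject classifications.** 49M25, 49K20, 65N30, 35J62

**Key words.** Optimal control, piecewise linear controls, superconvergence, quasilinear elliptic equations, prevalence

## 1. Introduction.

This paper has a general part and an application. We first estimate, in a negative norm and in the mean over a family of functions, the error of the projection onto piecewise linear functions with pointwise bounds. Then we use this estimate to find the accuracy that piecewise linear controls permit in the problem

$$
\text{(P)}\qquad \min J(u):=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\Lambda2\|u\|_{L^2(\Omega)}^2,\qquad \alpha\le u\le\beta\ \text{ a.e. in }\Omega\subset\mathbb R^n,
$$

where $n=2$ or $3$ and $y_u$ solves

$$
-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Casas and Tröltzsch [5, Theorem 2.13] split the control error for such problems into the accuracy $\varepsilon_h$ of the equation solver and a part that depends only on the set $\mathcal K_h$ of discrete controls. For piecewise linear controls, the second part is of order $h^{3/2}$ under an assumption on the active set. They also point out that states often converge faster than controls. Since $\varepsilon_h=Ch^2$ in their setting, the following question stays hidden: *which order does the set $\mathcal K_h$ itself impose on the state?*

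Let us recall what is known. For the order $h$ of piecewise constant controls we mention Falk [8] and [1]. Piecewise linear controls were studied in [2], [4], [5], [15], and in the maximum norm in [14]. The order $h^2$ is reached by the variational discretization of Hinze [10] and by the post-processing of Meyer and Rösch [13]; see [16] for discontinuous linear controls. Higher orders were obtained by leaving the control undiscretized and integrating over cells with curved cuts [19], or by refining at the boundary of the active set [17]. We know of no order above two for a standard control space on quasi-uniform meshes that ignore the kink of the optimal control. Two is also the natural guess, since the control error has size $h$ in a layer of width $h$.

This guess is correct in the worst case, but not for almost every target. If the local solution satisfies the second-order condition and meets the bounds transversally, and the meshes are refined geometrically, then every order below

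$$
\frac{n+3}{2}
$$

is attained for almost every $y_d$ (Theorem 4.1). The meshes need no symmetry and no angle condition. To benefit from this, the equations must be solved more accurately than by linear elements on the same mesh; quadratic elements suffice (Corollary 4.2). For $n=3$ the exponent is exact on every such mesh sequence when a kink is present. For $n=2$ we prove its exactness for the Poisson equation on locally uniform meshes (Theorem 4.3).

The gain $h^{(n-1)/2}$ is the square-root cancellation found by Kendall [12] for lattice points in a randomly placed oval. Storn [21] uses the cancellation of independent cell errors in negative norms for randomized projections. Here we have neither a lattice nor independence, and the projection is nonlinear and nonlocal. We use instead that its error is the gradient of an energy. Adding the elements one at a time splits this energy into localized pieces, whose derivatives turn out to be almost orthogonal as functions of the data.

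## 2. A general estimate for the projection onto piecewise linear controls.

### 2.1. Assumptions and the mean-square estimate.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain with boundary $\Gamma$ of class $C^\infty$, and let $\alpha<\beta$ be nonzero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, and $\|\cdot\|_*$ for the norm of the dual of $H^2(\Omega)\cap H_0^1(\Omega)$. The parameter $h$ runs through a null sequence and is always sufficiently small. The positive constants $c$, $C$ do not depend on $h$ and may change from line to line.

**(A1)** *$\mathcal T_h$ is a conforming simplicial mesh covering $\bar\Omega$. For some fixed $\kappa>0$, all $T\in\mathcal T_h$ satisfy $\operatorname{diam}T\le h/\kappa$ and $|T\cap\Omega|\ge\kappa h^n$.*

An inscribed quasi-uniform triangulation as in [5], dilated by the factor $1+Ch^2$, is an example. Let $x_T$ be the centroid of $T\cap\Omega$. Let $V_h$ be the space of continuous piecewise linear functions, with nodes $x^i$, nodal basis $\phi_i$ and interpolation operator $I_h$. Functions are extended beyond $\Omega$ before they are interpolated. We write $v_i=v(x^i)$ and set

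$$
\mathcal K_h=\{v\in V_h:\ \alpha\le v_i\le\beta\ \ \forall i\}.
$$

We denote by $\mathbb P_h$ the $L^2(\Omega)$-projection onto $\mathcal K_h$ and by $\mathbb P$ the pointwise projection onto $[\alpha,\beta]$. The quantity to be estimated is

$$
\rho_h(s)=\|\mathbb P_hs-\mathbb Ps\|_* .
$$

Put $d(t)=\min\{|t-\alpha|,|t-\beta|\}$, $X=W^{3,4}(\Omega)\cap H^1_0(\Omega)\subset C^2(\bar\Omega)$, and

$$
\Sigma(s)=\{x\in\bar\Omega: d(s(x))=0\},\qquad \mathcal U=\{s\in X:\ \nabla s\ne0\text{ on }\Sigma(s)\}.
$$

The set $\mathcal U$ is open, and $\Sigma(s)\subset\Omega$ because $\alpha\beta\ne0$. The coarea formula and the trace theorem on the level sets give, locally uniformly in $s\in\mathcal U$,

$$
\int_{\{d(s)\le t\}}|g|\,dx\le Ct\,\|g\|_{W^{1,1}(\Omega)}\qquad\forall t>0. \tag{2.1}
$$

We abbreviate $\omega_s(x)=e^{-c\,d(s(x))/h}$, where $c$ is again generic. By (2.1),

$$
\int_\Omega\omega_s|g|\,dx\le Ch\|g\|_{W^{1,1}(\Omega)},\qquad \sum_T\omega_s(x_T)\le Ch^{1-n}. \tag{2.2}
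$$

We consider a family $s_\theta$, where $\theta=(\theta_0,\dots,\theta_n)$ ranges over a closed ball $\Theta\subset\mathbb R^{n+1}$ centered at zero.

**(A2)** *The mapping $\theta\mapsto s_\theta$ is continuous into $\mathcal U$ and of class $C^{2,1}$ into $C^1(\bar\Omega)$.*

**(A3)** *A compact convex set $\Omega_0\subset\Omega$ contains all $\Sigma(s_\theta)$ in its interior, and, with $x_0:=1$,*

$$
\|\partial_{\theta_k}s_\theta-x_k\|_{C^1(\Omega_0)}\le\eta_0,\qquad k=0,\dots,n .
$$

The number $\eta_0\le1/2$ depends only on $\Omega$ and is fixed in the proof of Lemma 2.5.

**THEOREM 2.1.** *Assume (A1)–(A3) and let $\Theta'$ be a compact subset of the interior of $\Theta$. Then*

$$
\Big(\int_{\Theta'}\rho_h(s_\theta)^2\,d\theta\Big)^{1/2}\le
\begin{cases}Ch^{5/2}&\text{if }n=2,\\ C_\nu h^{\nu}\ \text{ for every }\nu<3&\text{if }n=3.\end{cases}
$$

The proof occupies the next two subsections.

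### 2.2. Localization of the projection error.

For any $\mathcal S\subset\mathcal T_h$, let $\Omega_{\mathcal S}$ be the part of $\Omega$ covered by $\mathcal S$. Let $(\cdot,\cdot)_{\mathcal S}$ be the inner product of $L^2(\Omega_{\mathcal S})$ and $\mathbb P_{\mathcal S}$ the associated projection onto the restrictions of $\mathcal K_h$. The function $w=\mathbb P_{\mathcal S}v$ is characterized by

$$
w_i\in[\alpha,\beta],\qquad (t-w_i)\,(w-v,\phi_i)_{\mathcal S}\ge0\quad\forall t\in[\alpha,\beta] \tag{2.3}
$$

at all nodes of $\mathcal S$. The next lemma is a one-sided form of the exponential decay of the $L^2$-projection, cf. [7].

**LEMMA 2.2.** *Let $z\in V_h$ and $g_i\ge0$ satisfy $z_i(z,\phi_i)_{\mathcal S}\le h^ng_i|z_i|$ at all nodes of $\mathcal S$. Then, with constants independent of $\mathcal S$,*

$$
|z(x)|\le C\max_i e^{-c|x-x^i|/h}g_i\qquad\forall x\in\Omega_{\mathcal S}.
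$$

*Proof.* By (A1), the sparse matrix $(\phi_i,\phi_j)_{\mathcal S}$ has its eigenvalues between $ch^n$ and $Ch^n$. Put $\lambda_i=e^{-2\mu|x-x^i|/h}$ and $\zeta_i=\lambda_iz_i$. For neighboring nodes, $\lambda_i/\lambda_j=1+O(\mu)$. Hence, for a small fixed $\mu>0$,

$$
ch^n\sum_i\zeta_i^2\le\sum_{i,j}\frac{\lambda_i}{\lambda_j}(\phi_i,\phi_j)_{\mathcal S}\,\zeta_i\zeta_j=\sum_i\lambda_i^2z_i(z,\phi_i)_{\mathcal S}\le h^n\sum_i\lambda_ig_i|\zeta_i| .
$$

Since $\sum_i\lambda_i\le C$, we get $|z(x)|^2\le C\sum_i\zeta_i^2\le C\max_i\lambda_ig_i^2$. □

Adding the inequalities (2.3) for two functions $v$ and $\tilde v$, we deduce

$$
|\mathbb P_{\mathcal S}v-\mathbb P_{\mathcal S}\tilde v|(x)\le C\sup_{x'\in\Omega}e^{-c|x-x'|/h}|v-\tilde v|(x'). \tag{2.4}
$$

The same holds for the orthogonal projection $Q_h$ onto $V_h$. Therefore $|Q_hs-s|\le Ch^2$ and $|\nabla Q_hs|\le C$ for $s\in X$. From now on, $s$ ranges over a compact subset of $\mathcal U$, and $M$ is a common bound for $|\nabla s|$ and $|\nabla Q_hs|$.

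We claim that every $v\in V_h$ with $|\nabla v|\le M$ satisfies

$$
|\mathbb P_{\mathcal S}v-\mathbb Pv|\le Ch\,\omega_v\quad\text{in }\Omega_{\mathcal S}. \tag{2.5}
$$

Indeed, $w=I_h\mathbb Pv$ obeys (2.3) at the nodes with $d(v_i)>Mh/\kappa$. At the other nodes, $|(w-v,\phi_i)_{\mathcal S}|\le Ch^{n+1}$. Thus Lemma 2.2 applies to $z=\mathbb P_{\mathcal S}v-w$ with $g_i=0$ and $g_i=Ch$, respectively. The nodes of the second kind have distance at least $d(v(x))/M-Ch$ from $x$. Finally, $w-\mathbb Pv$ is $O(h)$ and vanishes where $d(v)>Mh/\kappa$. This proves (2.5). As $\mathbb P_hs=\mathbb P_hQ_hs$, it follows that

$$
|\mathbb P_hs-\mathbb Ps|\le Ch\,\omega_s+Ch^2. \tag{2.6}
$$

Now we introduce the energy

$$
E_{\mathcal S}(v)=\tfrac12\|\mathbb Pv-v\|^2_{L^2(\Omega_{\mathcal S})}-\tfrac12\|\mathbb P_{\mathcal S}v-v\|_{L^2(\Omega_{\mathcal S})}^2 .
$$

It vanishes on constants. As a difference of squared distances to convex sets, it is of class $C^1$ on $L^2(\Omega)$. Its gradient is $\mathbb P_{\mathcal S}v-\mathbb Pv$, extended by zero. Number the elements in any way, put $\mathcal S_j=\{T_1,\dots,T_j\}$, and define $W_T=E_{\mathcal S_j}-E_{\mathcal S_{j-1}}$ for $T=T_j$. The gradients $W_T'(v)\in L^2(\Omega)$ satisfy

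$$
\mathbb P_hv-\mathbb Pv=\sum_TW_T'(v). \tag{2.7}
$$

We fix $\gamma\in(1/2,1)$ and write $r_T(x)=|x-x_T|/h$.

**LEMMA 2.3.** *Let $v,\tilde v\in V_h$ have gradients bounded by $M$, and let $|v-\tilde v|\le\delta h(1+r_T)^2$ in $\Omega$ with $\delta\le1$. Then*

$$
|W_T'(v)|\le Ch\,\omega_v(x_T)e^{-cr_T},\qquad |W_T'(v)-W_T'(\tilde v)|\le C\delta^\gamma h\,\omega_v(x_T)e^{-cr_T}.
$$

*Proof.* Let $T=T_j$. On $T$ and its neighbors, the first estimate follows from (2.5). Outside $\Omega_{\mathcal S_j}$, $W_T'(v)$ vanishes. In $\Omega_{\mathcal S_{j-1}}$ it equals $z=\mathbb P_{\mathcal S_j}v-\mathbb P_{\mathcal S_{j-1}}v$. Except at the vertices of $T$, both projections satisfy the same inequalities (2.3). Hence Lemma 2.2 applies on $\mathcal S_{j-1}$, with $g_i=Ch\,\omega_v(x_T)$ at these vertices and $g_i=0$ elsewhere. This gives the first estimate.

By (2.4), $|W_T'(v)-W_T'(\tilde v)|\le C\delta h(1+r_T)^2$. We take the geometric mean of this bound and the first estimate, with weights $\gamma$ and $1-\gamma$, and note that $|v-\tilde v|(x_T)\le h$. □

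Let $B_M=\{p\in\mathbb R^n:|p|\le M\}$. We call $G:\mathbb R\times B_M\to\mathbb R$ a *profile* if

$$
\|G\|_{C^{1,\gamma}([t,t+1]\times B_M)}\le Ce^{-c|t|}\qquad\forall t\in\mathbb R. \tag{2.8}
$$

Its partial derivatives are denoted by $G_t$ and $G_p$.

**LEMMA 2.4.** *There are profiles $G^{T,b}$, $T\in\mathcal T_h$, $b\in\{\alpha,\beta\}$, independent of $s$ and with uniform constants in (2.8), such that the numbers*

$$
Z_T(s)=\sum_bG_t^{T,b}\Big(\frac{s(x_T)-b}h,\nabla s(x_T)\Big)
$$

*satisfy*

$$
\Big|(\mathbb P_hs-\mathbb Ps,\psi)-h^{n+1}\sum_TZ_T(s)\,\psi_T\Big|\le Ch^{2+\gamma}\|\psi\|_{H^2(\Omega)}. \tag{2.9}
$$

*Here $\psi\in H^2(\Omega)$ is arbitrary and $\psi_T$ is its mean value on $T\cap\Omega$.*

*Proof.* Set $G^T(t,p)=h^{-n-2}W_T(\ell)$ with $\ell(x)=ht+p\cdot(x-x_T)$. Then

$$
G_t^T=h^{-n-1}\int_\Omega W_T'(\ell)\,dx,\qquad G_p^T=h^{-n-1}\int_\Omega W'_T(\ell)\,\frac{x-x_T}h\,dx .
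$$

By Lemma 2.3, these derivatives and their local Hölder constants are bounded by $Ce^{-c\,d(ht)/h}$. So is $G^T$, because $G^T(t,0)=0$. Choose a smooth partition of unity $\zeta_\alpha+\zeta_\beta=1$ on $\mathbb R$, locally constant outside $(\alpha,\beta)$, such that $d(\sigma)\ge c|\sigma-b|$ on the support of $\zeta_b$. Then

$$
G^{T,b}(t,p)=\zeta_b(b+ht)\,G^T(t+b/h,p)
$$

is a profile. Moreover, $h^{n+1}Z_T(s)=(W_T'(\ell_T),1)$, where $\ell_T$ is the linear Taylor polynomial of $s$ at $x_T$.

Let $\|\psi\|_{H^2(\Omega)}=1$, so that $|\psi|\le C$, and put $v=Q_hs$. In view of (2.7), three errors have to be estimated.

First, let $\psi_h\in V_h$ have the nodal value $\psi(x^i)$ if $\alpha<v_i<\beta$, and zero otherwise. Since $(v-s,\psi_h)=0$,

$$
(\mathbb Pv-\mathbb Ps,\psi)=\int_\Omega\big[(\mathbb Pv-\mathbb Ps)\psi-(v-s)\psi_h\big]dx=O(h^3). \tag{2.10}
$$

Indeed, the integrand is $O(h^2)$ in the set $\{d(s)\le Ch\}$, which has measure $O(h)$. Elsewhere it equals zero or $(v-s)(\psi-I_h\psi)$.

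Second, Lemma 2.3 and (2.2) yield

$$
\begin{aligned}
\sum_T|(W_T'(v),\psi-\psi_T)|&\le Ch^{1-n}\int_\Omega\!\int_\Omega\omega_s(x')\,e^{-c|x-x'|/h}|\psi(x)-\psi(x')|\,dx\,dx'\\
&\le Ch^2\int_\Omega\omega_s|\nabla\psi|\,dx\le Ch^3 .
\end{aligned}
$$

For the middle inequality we integrated $\nabla\psi$ along the segment $[x',x]$. The variation of $\omega_s$ on this segment is absorbed by the exponential factor once the constant in $\omega_s$ is decreased.

Third, $|v-\ell_T|\le Ch^2(1+r_T)^2$. By Lemma 2.3 with $\delta=Ch$ and (2.2),

$$
\sum_T|(W_T'(v)-W_T'(\ell_T),1)|\,|\psi_T|\le Ch^{n+1+\gamma}h^{1-n}=Ch^{2+\gamma}.\qquad\square
$$

Taking absolute values in (2.9) and using (2.2), we obtain the worst-case bound

$$
\rho_h(s)\le C(s)\,h^2\qquad\forall s\in\mathcal U. \tag{2.11}
$$

### 2.3. Almost orthogonality.

**LEMMA 2.5.** *Assume (A2) and (A3), and fix a smooth $\chi$ with compact support in the interior of $\Theta$. For profiles $G,\tilde G$, points $x,\tilde x\in\Omega_0$ and $b,\tilde b\in\{\alpha,\beta\}$,*

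$$
\Big|\int_\Theta G_t\Big(\frac{s_\theta(x)-b}h,\nabla s_\theta(x)\Big)\,\tilde G_t\Big(\frac{s_\theta(\tilde x)-\tilde b}h,\nabla s_\theta(\tilde x)\Big)\chi\,d\theta\Big|\le Ch\Big(1+\frac{|x-\tilde x|}h\Big)^{-1-2\gamma}.
$$

*Proof.* Let $q(\theta)$ be the mean of $\nabla s_\theta$ on $[x,\tilde x]$. By (A3), the Jacobian matrix of $\theta\mapsto(s_\theta(x),q(\theta))$ differs by $O(\eta_0)$ from $\begin{pmatrix}1&x^\top\\0&I\end{pmatrix}$. We fix $\eta_0$ so small that this mapping is a $C^{2,1}$ diffeomorphism of $\Theta$ onto its image, with bounds uniform in $x,\tilde x$.

In the new coordinates, $\chi\,d\theta$ has a compactly supported density $m$ of class $C^{1,1}$. We multiply $p=\nabla s_\theta(x)$ and $\tilde p=\nabla s_\theta(\tilde x)$ by a cutoff function equal to one on the support of $\chi$. Then $m,p,\tilde p$ are uniformly $C^{1,1}$ on all of $\mathbb R^{n+1}$.

Put $r=|x-\tilde x|$. If $r\le h$, the substitution $s_\theta(x)=b+ht$ gives the bound $Ch$. Let $r>h$ and $\delta=h/r$. We substitute

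$$
s_\theta(x)=b+ht,\qquad q\cdot\frac{\tilde x-x}r=\frac{\tilde b-b}r+\delta(\tilde t-t),
$$

so that $s_\theta(\tilde x)=\tilde b+h\tilde t$. The Jacobian is $h\delta$. The remaining components of $q$ range over a bounded set, and we keep them fixed. It suffices to prove

$$
\iint AB\,dt\,d\tilde t=O(\delta^{2\gamma}),\qquad A=G_t(t,p),\quad B=m\,\tilde G_t(\tilde t,\tilde p).
$$

Since $h\le C\delta$, the first derivatives of $m,p,\tilde p$ with respect to $(t,\tilde t)$ are $O(\delta)$, and the second derivatives are $O(\delta^2)$.

Let $A_0(t)$ and $B_0(\tilde t)$ arise from $A$ and $B$ by freezing $m,p,\tilde p$ at $t=\tilde t=0$. They are derivatives of decaying functions, hence $\int A_0\,dt=\int B_0\,d\tilde t=0$. We split

$$
AB=(A-A_0)(B-B_0)+AB_0+A_0B-A_0B_0 .
$$

The last term has integral zero. The first is bounded by $C\delta^{2\gamma}(|t|+|\tilde t|)^{2\gamma}e^{-c|t|-c|\tilde t|}$. For the second, we use that the total derivative of $t\mapsto G(t,p(t,\tilde t))$ has integral zero:

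$$
\int A\,dt=-\int G_p(t,p)\cdot\partial_tp\,dt=-\int G_p(t,p(0,0))\cdot\partial_tp(0,0)\,dt+O\big(\delta^{1+\gamma}(1+|\tilde t|)\big).
$$

The integral on the right does not depend on $\tilde t$, and $B_0$ has mean zero. Therefore $\iint AB_0=O(\delta^{1+\gamma})$. The third term is treated in the same way, with $m$ regarded as a further component of $\tilde p$. □

*Proof of Theorem 2.1.* Take $\chi\ge0$ with $\chi=1$ on $\Theta'$. The terms of (2.9) with $x_T\notin\Omega_0$ are exponentially small, and we omit them. The functionals $\psi\mapsto\psi_T$ are uniformly bounded in the Hilbert norm $\|\cdot\|_*$. We expand the square, integrate, and apply Lemma 2.5:

$$
\begin{aligned}
\int\rho_h(s_\theta)^2\chi\,d\theta&\le Ch^{4+2\gamma}+Ch^{2n+2}\sum_{T,T'}\Big|\int Z_T(s_\theta)Z_{T'}(s_\theta)\chi\,d\theta\Big|\\
&\le Ch^{4+2\gamma}+Ch^{n+3}\sum_{1\le j\le C/h}j^{\,n-2-2\gamma}.
\end{aligned}
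$$

For $n=2$ the last sum is bounded, because $\gamma>1/2$, and we obtain $Ch^5$. For $n=3$ we obtain $Ch^{4+2\gamma}$, and $\gamma<1$ is arbitrary. □

### 2.4. Lower bounds.

**THEOREM 2.6.** *Assume (A1)–(A3) and $\Sigma(s_\theta)\ne\emptyset$ for all $\theta$. Then $\limsup_{h\to0}h^{-3}\rho_h(s_\theta)>0$ for almost all $\theta\in\Theta$.*

*Proof.* Write $s=s_\theta$, $w=\mathbb P_hs$ and $D=w-\mathbb Ps$. We first show

$$
\|D\|^2\le C\rho_h(s)+Ch^4. \tag{2.12}
$$

Choose a small $\eta>0$ and a smooth function $k$ with $k(0)=0$ and $k(t)=t-b$ for $|t-b|\le2\eta$, $b=\alpha,\beta$. Put $\psi=k(s)\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\psi_h=I_hk(w)$. Since $k(\alpha)=k(\beta)=0$, (2.3) implies $(w-s,\psi_h)=0$.

Where $|s-b|\le\eta$, we have $\psi_h=w-b$, hence

$$
(w-s)\psi_h=D^2+D\psi+2D(\mathbb Ps-s)\ge D^2+D\psi .
$$

Where $s<\alpha-\eta$ or $s>\beta+\eta$, (2.3) forces $D=\psi_h=0$. In the remaining set, $w-s=D=O(h^2)$ and $\psi_h-\psi=O(h^2)$ by (2.6). Thus $0\ge\|D\|^2+(D,\psi)-Ch^4$, which proves (2.12).

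Suppose that $d(s(x_T))\le c_1h$ with a small fixed $c_1$. Then $T\cap\Omega$ contains a ball of radius $ch$ around $x_T$, and the kink of $\mathbb P\ell_T$ meets the concentric ball of half the radius. On this ball $\mathbb Ps=\mathbb P\ell_T+O(h^2)$, $|\nabla\ell_T|\ge c$, and $w$ is affine. By scaling, $\|D\|^2_{L^2(T)}\ge ch^{n+2}$. Consequently,

$$
\|D\|^2\ge ch^3N_h(\theta),\qquad N_h(\theta):=h^{n-1}\#\{T:d(s_\theta(x_T))\le c_1h\}\le C .
$$

Let $I\subset\Theta$ be a segment parallel to the $\theta_0$-axis, with small length $l$ and midpoint $\hat\theta$. For small $h$, the set $\{d(s_{\hat\theta})\le l/8\}$ contains at least $clh^{-n}$ points $x_T$. Since $1/2\le\partial_{\theta_0}s_\theta\le3/2$ in $\Omega_0$, each of them is counted in $N_h$ on a part of $I$ of length at least $c_1h$. So $\int_IN_h\ge cl$ for small $h$, with $c$ independent of $I$. By Fatou's lemma, $\int_I\limsup N_h\ge cl$. The theorems of Lebesgue and Fubini give $\limsup N_h\ge c$ a.e., and (2.12) finishes the proof. □

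Let $\mathcal T^*$ be the triangulation of $\mathbb R^2$ obtained by cutting the squares of $\mathbb Z^2$ along parallel diagonals. We call the meshes *uniform near $x^*$* if $\mathcal T_h$ coincides with $h\mathcal T^*$ in a fixed neighborhood of $x^*$.

**THEOREM 2.7.** *Let $n=2$, and let the meshes satisfy (A1) and be uniform near $x^*\in\Omega$.*

*(i) Let $h=2^{-k}$ and let $x_1^*$ be rational but not dyadic. If $s\in\mathcal U$ equals $\alpha+x_1-x_1^*$ near $x^*$, then $\rho_h(s)\ge ch^2$.*

*(ii) Assume (A2), (A3) and*

$$
s_0(x^*)=\alpha,\quad\partial_1s_0(x^*)>0,\quad\partial_2s_0(x^*)=0,\quad\partial_2^2s_0(x^*)\ne0. \tag{2.13}
$$

*Then $\limsup_{h\to0}h^{-5/2}\rho_h(s_\theta)>0$ on a subset of $\Theta$ of positive measure.*

*Proof. Step 1: the infinite mesh.* Consider (2.3) on $\mathcal T^*$, with $[0,\infty)$ in place of $[\alpha,\beta]$ and affine data $\ell=t+p\cdot x$. Lemma 2.2, (2.4) and (2.5) remain valid for functions of polynomial growth. Hence there is exactly one solution $\mathbb P^*\ell$ of such growth, the limit of the projections on increasing squares. The function

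$$
F(t,p)=\int_{(0,1)^2}(\mathbb P^*\ell-\ell^+)\,dx
$$

is Lipschitz and positively homogeneous of degree one, and $|F(t,p)|\le Ce^{-c|t|}$ for $p\in B_M$.

For $p=e_1$, the solution depends only on $x_1$ by uniqueness. Put $\lambda=\sqrt3-2$ and $t_0=-1/(2\sqrt3)$. For $|t-t_0|\le1/2$, its nodal values are $0$ for $j\le0$ and $j+t-t\lambda^j$ for $j\ge0$. Indeed, these values are nonnegative. The residuals in (2.3) are $0$ for $j\ge1$, $(1-(5+\lambda)t)/6\ge0$ for $j=0$, and $-j-t>0$ for $j\le-1$. Integration yields

$$
\mathcal F(t):=\sum_{j\in\mathbb Z}F(t+j,e_1)=-\frac t{2\sqrt3}-\frac{t^2}2=\frac1{24}-\frac{(t-t_0)^2}2,\qquad|t-t_0|\le\tfrac12. \tag{2.14}
$$

The 1-periodic function $\mathcal F$ has no rational zeros besides the integers. Its Fourier coefficient $\hat{\mathcal F}=\int_0^1\mathcal F(t)e^{-2\pi it}dt$ is not zero.

*Step 2: a lattice sum.* Let $\psi\ge0$ be smooth, positive at $x^*$, and supported in a small neighborhood of $x^*$. For the functions $s$ in (i), and uniformly for $s=s_\theta$ with small $\theta$ in (ii), we claim

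$$
(\mathbb P_hs-\mathbb Ps,\psi)=h^3\sum_{z\in h\mathbb Z^2}\psi(z)F\Big(\frac{s(z)-\alpha}h,\nabla s(z)\Big)+O(h^3\log^2h). \tag{2.15}
$$

By (2.10), we may replace $s$ by $v=Q_hs$ on the left. The cells $z+(0,h)^2$ with $|s(z)-\alpha|>h\log^2h$ are negligible on both sides by (2.5).

For each of the $O(h^{-1}\log^2h)$ other cells, we compare $\mathbb P_hv-\alpha$ with the rescaled solution of Step 1 for the Taylor polynomial of $s-\alpha$ at $z$. The upper bound is inactive near $x^*$. Hence Lemma 2.2 applies on the elements in a fixed disc around $x^*$, with $g_i=C(h+|x^i-z|)^2$. It shows that the two functions differ by $O(h^2)$ on the cell. Including the errors from freezing $\psi$ and linearizing $v$ in $\mathbb Pv$, each cell contributes $O(h^4)$. This proves (2.15).

*Step 3: proof of (i).* The sum in (2.15) equals

$$
h^{-1}\mathcal F(-x_1^*/h)\int\psi(x_1^*,x_2)\,dx_2+O(1).
$$

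Modulo one, $x_1^*/h$ takes only finitely many values, all rational and nonzero. Hence $|\mathcal F(-x_1^*/h)|\ge c$.

*Step 4: proof of (ii).* For small $\theta$, the equations $s_\theta(x)=\alpha$, $\partial_2s_\theta(x)=0$ have a unique solution $x(\theta)$ near $x^*$, and it is of class $C^1$. Its first component $H(\theta)$ is of class $C^2$, because

$$
\nabla H(\theta)=-\frac{\nabla_\theta s_\theta}{\partial_1s_\theta}(x(\theta)). \tag{2.16}
$$

For $z$ near $x^*$, we use $\sigma=s_\theta(z)-\alpha$ and $p=\nabla s_\theta(z)$ as coordinates in $\Theta$, and set $\Xi_z(\sigma,p)=z_1-H(\theta)$. On the line $\sigma=p_2=0$ we have $x(\theta)=z$, and

$$
\Xi_z=\partial_{p_2}\Xi_z=0,\qquad\partial_\sigma\Xi_z=\frac1{p_1},\qquad\partial_{p_2}^2\Xi_z=-\frac1{p_1\,\partial_2^2s_\theta(z)}\ne0. \tag{2.17}
$$

The first derivatives are read off from (2.16). For the last identity, let a dot denote $\partial_{p_2}$. Then $\dot s_\theta(z)=0$ and $\nabla\dot s_\theta(z)=e_2$ identically, so (2.16) gives $\ddot\Xi_z=\dot x_2/p_1$ on the line. Differentiating the two equations for $x(\theta)$ gives $\dot x_1=0$ and $1+\partial_2^2s_\theta(z)\dot x_2=0$.

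Let $\chi\ge0$ be smooth with $\chi(0)>0$, and let $m_z$ be the density of $\chi\,d\theta$ in the coordinates $(\sigma,p)$. We take the supports of $\chi$ and $\psi$ so small that $|\partial_{p_2}^2\Xi_z|\ge c$ on a box containing the support of $m_z$. Now we integrate (2.15) against $\chi e^{2\pi iH/h}$. Since $z_1/h$ is an integer, the point $z$ contributes $h^3\psi(z)I_z$, where

$$
I_z=\iint F(\sigma/h,p)\,e^{-2\pi i\Xi_z/h}m_z\,d\sigma\,dp=h\int A_z(p)\,e^{-2\pi i\Xi_z(0,p)/h}dp+O(h^2),
$$

$$
A_z(p)=m_z(0,p)\int_{|t|\le\log^2h}F(t,p)\,e^{-2\pi it\,\partial_\sigma\Xi_z(0,p)}dt .
$$

The Lipschitz constant of $A_z$ is $O(\log^2h)$. By (2.17) and homogeneity,

$$
A_z(p_1,0)=m_z(0,p_1,0)\,p_1^2\hat{\mathcal F}+o(1).
$$

We apply the method of stationary phase in $p_2$. By van der Corput's lemma [20, Chapter VIII], the integral of the exponential factor over an interval at distance $\tau$ from zero is at most $C\min\{h^{1/2},h/\tau\}$ in modulus. An integration by parts therefore allows us to replace $A_z(p)$ by $A_z(p_1,0)$, with an error $O(h|\log h|^3)$ in the $p$-integral. The substitution $p_2=h^{1/2}\tau$ then leads to the Fresnel integral. Uniformly in $z$, and with a fixed sign,

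$$
I_z=h^{3/2}\Big(e^{\pm i\pi/4}\hat{\mathcal F}\int m_z(0,p_1,0)\,p_1^2\,|\partial^2_{p_2}\Xi_z(0,p_1,0)|^{-1/2}dp_1+o(1)\Big).
$$

The last integral is nonnegative, continuous in $z$, and positive at $x^*$. Summing over $z$, we obtain

$$
\int\rho_h(s_\theta)\chi\,d\theta\ge ch^3h^{-2}h^{3/2}=ch^{5/2}.
$$

Together with Theorem 2.1 and the Cauchy–Schwarz inequality, this shows that $\rho_h(s_\theta)\ge ch^{5/2}$ on a set of measure at least $c$. The upper limit of these sets has positive measure. □

## 3. Application to the optimal control problem (P).

### 3.1. Main assumptions and known results.

We keep the assumptions on $\Omega$, $\alpha$, $\beta$, as well as (A1), and denote the admissible set of (P) by $\mathcal K$.

**(H1)** *$a,f\in C^\infty(\bar\Omega\times\mathbb R)$, $a\ge a_0>0$, $f_y\ge0$, $\Lambda>0$, and $y_d\in Y:=W^{1,4}(\Omega)$.*

We use the following facts from [5, Section 3.1]. The mapping $u\mapsto y_u$ is well defined, bounded on bounded sets, and of class $C^2$ from $L^2(\Omega)$ to $H^2(\Omega)\cap H_0^1(\Omega)$. The derivative of the state operator at $y$ is given by the form

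$$
B_y(z,\psi)=\int_\Omega\big[(a(x,y)\nabla z+a_y(x,y)z\nabla y)\cdot\nabla\psi+f_y(x,y)z\psi\big]dx .
$$

Moreover, $J'(u)v=(\varphi_u+\Lambda u,v)$, where $\varphi_u\in H_0^1(\Omega)$ solves $B_{y_u}(z,\varphi_u)=(y_u-y_d,z)$ for all $z\in H_0^1(\Omega)$. By elliptic regularity, the states of uniformly bounded controls are bounded in $W^{2,4}(\Omega)$.

Let $y\in Y$, $z\in H_0^1(\Omega)$ and $\psi\in H^2(\Omega)$. When we integrate by parts, the terms with $\nabla y$ cancel:

$$
B_y(z,\psi)=(z,\mathcal L_y\psi),\qquad\mathcal L_y\psi:=-a(x,y)\Delta\psi-(\nabla_xa)(x,y)\cdot\nabla\psi+f_y(x,y)\psi. \tag{3.1}
$$

Let $B_{y,\tilde y}$ and $\mathcal L_{y,\tilde y}$ be the means of $B$ and $\mathcal L$ over the segment $[y,\tilde y]$. By [9, Theorem 9.15], $\mathcal L_{y,\tilde y}$ is an isomorphism from $W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)$ onto $L^q(\Omega)$ for $1<q<\infty$. The inverses are uniformly bounded for $y,\tilde y$ in bounded subsets of $Y$, as these are relatively compact in $C(\bar\Omega)$. Since $Y$ is an algebra, division by $a$ shows that $\mathcal L_y:X\to Y$ is an isomorphism with the same uniformity. It depends smoothly on $y\in Y$.

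**LEMMA 3.1.** *For all $u,\tilde u\in\mathcal K$,*

$$
c\|u-\tilde u\|_*\le\|y_u-y_{\tilde u}\|\le C\|u-\tilde u\|_*,\qquad\|\varphi_u-\varphi_{\tilde u}\|\le C\|y_u-y_{\tilde u}\| .
$$

*Proof.* Write $y=y_u$ and $\tilde y=y_{\tilde u}$. The first assertion follows from $(u-\tilde u,\psi)=(y-\tilde y,\mathcal L_{y,\tilde y}\psi)$. The second follows from

$$
\mathcal L_y(\varphi_u-\varphi_{\tilde u})=y-\tilde y+(\mathcal L_{\tilde y}-\mathcal L_y)\varphi_{\tilde u},
$$

because $\varphi_{\tilde u}$ is bounded in $X\subset C^2(\bar\Omega)$. □

The mapping $\Phi(u)=-\varphi_u/\Lambda$ is of class $C^1$ from $L^2(\Omega)$ to $X$. Hence $\Phi'(u)$ is compact in $L^2(\Omega)$, and

$$
J''(u)v^2=\Lambda\,(v-\Phi'(u)v,v).
$$

A local solution $\bar u$, with state $\bar y$ and adjoint state $\bar\varphi$, satisfies $\bar u=\mathbb P\bar s$ with $\bar s=\Phi(\bar u)$. We call it *regular* if $\bar s\in\mathcal U$ and

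$$
J''(\bar u)v^2>0\quad\text{for all }v\in L^2(\Omega)\setminus\{0\}\text{ vanishing outside }\{\alpha<\bar s<\beta\}. \tag{3.2}
$$

As $\Sigma(\bar s)$ is a null set, (3.2) is the sufficient condition (2.6) of [5]. By [5, Theorem 2.5], it implies quadratic growth of $J$ on $\mathcal K$ in an $L^2(\Omega)$-neighborhood of $\bar u$.

### 3.2. Discretization of the controls.

As in [5], we first leave the equation solver unspecified. An *approximation of $\bar u$* is a sequence $(\bar u_h,\bar\varphi_h)\in\mathcal K_h\times L^2(\Omega)$ with $\|\bar u_h-\bar u\|\to0$ and

$$
(\bar\varphi_h+\Lambda\bar u_h,u_h-\bar u_h)\ge0\qquad\forall u_h\in\mathcal K_h. \tag{3.3}
$$

The accuracy of the solver and the error of interest are

$$
\varepsilon_h=\|\bar\varphi_h-\varphi_{\bar u_h}\|,\qquad\mathcal E_h=\|y_{\bar u_h}-\bar y\|+\|\bar\varphi_h-\bar\varphi\| .
$$

The post-processed control $\tilde u_h=\mathbb P(-\bar\varphi_h/\Lambda)$ of [13] satisfies $\|\tilde u_h-\bar u\|\le\mathcal E_h/\Lambda$.

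**THEOREM 3.2.** *Assume (A1) and (H1). Every approximation of a regular local solution $\bar u$ satisfies*

$$
c\,\rho_h(\bar s)\le\mathcal E_h,\qquad\mathcal E_h+\|\bar u_h-\mathbb P_h\bar s\|\le C\,(\rho_h(\bar s)+\varepsilon_h).
$$

*Proof.* Put $s_h=-\bar\varphi_h/\Lambda$, $w_h=\mathbb P_h\bar s$ and $v_h=\bar u_h-w_h$. By (3.3), $\bar u_h=\mathbb P_hs_h$, so $\|v_h\|\le\|s_h-\bar s\|$. Lemma 3.1 gives $\rho_h(\bar s)\le\|v_h\|_*+\|\bar u_h-\bar u\|_*\le C\mathcal E_h$.

By the same lemma, the upper bound follows from $\|v_h\|\le C(\rho_h(\bar s)+\varepsilon_h)$. To prove this, we adapt the indirect argument of [5, Theorem 2.13], centering it at $w_h$. Suppose that $\rho_h(\bar s)+\varepsilon_h=o(\|v_h\|)$ along a subsequence with $v_h\ne0$, and that $v_h/\|v_h\|\rightharpoonup v$. Both $\bar u_h$ and $w_h$ converge to $\bar u$. Hence, by Lemma 3.1,

$$
s_h-\bar s=\Phi(\bar u_h)-\Phi(w_h)+O(\rho_h(\bar s)+\varepsilon_h)=\Phi'(\bar u)v_h+o(\|v_h\|)
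$$

in $L^2(\Omega)$. Inserting $w_h$ in (3.3), we find

$$
\|v_h\|^2+\sum_i(v_h)_i\,(w_h-\bar s,\phi_i)\le(\Phi'(\bar u)v_h,v_h)+o(\|v_h\|^2). \tag{3.4}
$$

Each term of the sum is nonnegative by (2.3). Fix $\eta>0$ and let $A=\{|\bar s-\mathbb P\bar s|>2\eta\}$. If the support of $\phi_i$ meets $A$, then $|(w_h-\bar s,\phi_i)|\ge\eta(1,\phi_i)$. Therefore $\eta\|v_h\|_{L^1(A)}\le C\|v_h\|^2$, and $v=0$ in $A$. Thus $v$ vanishes a.e. outside $\{\alpha<\bar s<\beta\}$.

By compactness, (3.4) also gives $(\Phi'(\bar u)v,v)\ge1$. So $v\ne0$ and $J''(\bar u)v^2\le\Lambda(\|v\|^2-1)\le0$, contradicting (3.2). □

### 3.3. Quadratic elements for the state and adjoint equations.

**(H2)** *The spaces $Y_h\subset W_0^{1,4}(\Omega)$ are finite-dimensional, and $\|z_h\|_Y\le Ch^{-n/4}\|z_h\|_{H^1}$ on $Y_h$. There are operators $\Pi_h$ with values in $Y_h$ such that*

$$
\|z-\Pi_hz\|_{W^{1,q}}\le Ch^{m-1}\|z\|_{W^{m,q}}\qquad\forall z\in W^{m,q}(\Omega)\cap H_0^1(\Omega),\ \ m=2,3,\ \ q=2,4 .
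$$

Quadratic elements on quasi-uniform curved triangulations that fit $\Gamma$ have these properties; see Bernardi [3]. Problem $(\mathrm Q_h)$ is to minimize $\frac12\|y_h-y_d\|^2+\frac\Lambda2\|u_h\|^2$ over all $(y_h,u_h)\in Y_h\times\mathcal K_h$ that satisfy the Galerkin equations of (1.1). The discrete adjoint state $\varphi_h\in Y_h$ is defined by $B_{y_h}(z_h,\varphi_h)=(y_h-y_d,z_h)$ for all $z_h\in Y_h$.

**THEOREM 3.3.** *Assume (A1), (H1), (H2), and let $\bar u$ be a regular local solution. Then there are local solutions $(\bar y_h,\bar u_h)$ of $(\mathrm Q_h)$ converging to $(\bar y,\bar u)$ in $Y\times L^2(\Omega)$. Every such sequence, with its discrete adjoint states, yields an approximation of $\bar u$, and*

$$
\varepsilon_h+\|\bar y_h-y_{\bar u_h}\|\le Ch^3 .
$$

*Proof.* We use the duality method of [6], [18]. For $y,\tilde y$ bounded in $Y$, the forms $B_{y,\tilde y}$ are uniformly bounded on $H_0^1(\Omega)$ and satisfy a uniform Gårding inequality. Let $\mathcal K'$ be the convex hull of $\mathcal K\cup\{f(\cdot,0)\}$, and let $R=1+\sup_{u\in\mathcal K'}\|y_u\|_Y$. Consider $u\in\mathcal K'$, its state $y=y_u$, and a discrete state $y_h$ with $\|y_h\|_Y\le R$.

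The error $e=y-y_h$ satisfies $B_{y,y_h}(e,\cdot)=0$ on $Y_h$. Testing with $\mathcal L_{y,y_h}^{-1}e$ gives $\|e\|\le Ch\|e\|_{H^1}$. Then Gårding's inequality and (H2) yield

$$
\|e\|+h\|e\|_{H^1}\le Ch^m\|y\|_{H^m}\quad(m=2,3),\qquad\|e\|_Y\le Ch^{1/4}. \tag{3.5}
$$

Next, let $\zeta\in H_0^1(\Omega)$ satisfy $B_{y_h}(\cdot,\zeta)=0$ on $Y_h$, and let $z$ solve $B_y(z,\cdot)=(\zeta,\cdot)$. By (3.1) and Gårding's inequality, $\|z\|_{H^1}\le C\|\zeta\|$. Writing the equation as

$$
-\Delta(az)+\operatorname{div}(z\nabla_xa)+f_yz=\zeta, \tag{3.6}
$$

we get $\|z\|_{H^2}\le C\|\zeta\|$. Moreover,

$$
\|\zeta\|^2=(B_y-B_{y_h})(z,\zeta)+B_{y_h}(z-\Pi_hz,\zeta)\le C(\|e\|_{H^1}+h)\|z\|_{H^2}\|\zeta\|_{H^1}.
$$

Therefore $\|\zeta\|\le Ch\|\zeta\|_{H^1}\le Ch\operatorname{dist}_{H^1}(\zeta,Y_h)$, the last step by Gårding's inequality. In particular, $B_{y_h}$ is nondegenerate on $Y_h$, and $\varphi_h$ exists.

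The function $\hat\varphi=\mathcal L_{y_h}^{-1}(y_h-y_d)$ is bounded in $X$. The choice $\zeta=\hat\varphi-\varphi_h$ gives $\|\hat\varphi-\varphi_h\|\le Ch^3$. As in Lemma 3.1, $\|\hat\varphi-\varphi_u\|\le C\|e\|$. Hence

$$
\|\varphi_h-\varphi_u\|\le C(h^3+\|e\|). \tag{3.7}
$$

We have shown that all discrete states with $\|y_h\|_Y\le R$ are nondegenerate and lie in the interior of this ball. Their number is thus constant along segments in $\mathcal K'$. For $u=f(\cdot,0)$ it is one, by (3.5) with $y=0$. So there is a unique smooth branch $y_h(u)$ in the ball, and the reduced discrete functionals converge to $J$ uniformly on $\mathcal K$. By quadratic growth, their minimizers over the intersection of $\mathcal K_h$ with a small ball around $\bar u$ converge to $\bar u$. This proves existence. Any sequence as in the statement lies on this branch and therefore satisfies (3.3).

Finally, (3.5) with $m=2$ and (3.7) give $\varepsilon_h\le Ch^2$. By Theorem 3.2, (2.6) and (2.11), $\|\bar u_h-\bar u\|\le Ch$. As $\bar u$ is Lipschitz, an inverse inequality shows that $\bar u_h$ is bounded in $H^1(\Omega)$. The equation

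$$
-a\Delta y=\bar u_h-f+\nabla_xa\cdot\nabla y+a_y|\nabla y|^2
$$

now bounds $y=y_{\bar u_h}$ in $H^3(\Omega)$. We conclude by (3.5) with $m=3$ and (3.7). □

## 4. Error estimates for the problem (P).

### 4.1. The order for almost every target.

We understand "almost every" in the sense of Hunt, Sauer and Yorke [11]. A Borel subset of $Y$ is *shy* if some compactly supported probability measure vanishes on all of its translates. Countable unions of shy sets are shy, and their complements are dense. In finite dimensions, the shy sets are the Lebesgue null sets.

**THEOREM 4.1** (Piecewise linear controls, almost every target). *Assume (H1), and fix a sequence of meshes satisfying (A1) such that $\sum_hh^\delta<\infty$ for all $\delta>0$, for instance with $h=2^{-k}$. There is a shy set $\mathcal N\subset Y$ with the following property. If $y_d\notin\mathcal N$, then every approximation of every regular local solution of (P) satisfies*

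$$
\mathcal E_h\le C\,(h^\nu+\varepsilon_h)\qquad\text{for every }\nu<\frac{n+3}2, \tag{4.1}
$$

*where $C$ may depend on $\nu$ and on the solution. If $\Sigma(\bar s)\ne\emptyset$, then also $\limsup_{h\to0}h^{-3}\mathcal E_h>0$.*

Combining this with Theorem 3.3, we obtain the fully discrete result.

**COROLLARY 4.2** (Quadratic states). *Assume in addition (H2). For $y_d\notin\mathcal N$, the discrete solutions of Theorem 3.3 satisfy*

$$
\|\bar y_h-\bar y\|+\|\bar\varphi_h-\bar\varphi\|+\|\tilde u_h-\bar u\|\le Ch^\nu
$$

*for every $\nu<5/2$ if $n=2$, and for every $\nu<3$ if $n=3$.*

**THEOREM 4.3** (Sharpness in the plane). *Let $n=2$, $a=1$, $f=0$ and $h=2^{-k}$. Let the meshes satisfy (A1) and be uniform near some point of $\Omega$.*

*(i) There are targets whose solution is regular and for which every approximation satisfies $\mathcal E_h\ge ch^2$.*

*(ii) The set of targets whose solution is regular and for which every approximation satisfies $\limsup_{h\to0}h^{-5/2}\mathcal E_h>0$ is not contained in a shy set.*

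To connect these statements with Section 2, we express the target by the function $s$. Define

$$
\mathcal Y(s)=y+\Lambda\mathcal L_ys\quad\text{with }y=y_{\mathbb Ps}.
$$

For $s\in X$, the optimality condition $s=\Phi(\mathbb Ps)$ is equivalent to $y_d=\mathcal Y(s)$. The following lemma is proved in Section 4.2.

**LEMMA 4.4.** *Let $\bar s$ belong to a regular local solution for some target. Then $\mathcal Y$ maps an open neighborhood $\mathcal O\subset\mathcal U$ of $\bar s$ diffeomorphically onto an open subset of $Y$. There are a smaller open neighborhood $\mathcal O'$, functions $g_0,\dots,g_n\in Y$ and a ball $\Theta$ such that, for every $s\in\mathcal O'$, the family*

$$
s_\theta=(\mathcal Y|_{\mathcal O})^{-1}\Big(\mathcal Y(s)+\sum_k\theta_kg_k\Big) \tag{4.2}
$$

*satisfies (A2) and (A3).*

*Proof of Theorem 4.1.* Let $\mathcal B$ consist of all $s\in\mathcal U$ such that either $h^{-\nu}\rho_h(s)$ is unbounded for some $\nu<(n+3)/2$, or $\Sigma(s)\ne\emptyset$ and $h^{-3}\rho_h(s)\to0$. This is a Borel set, since each $\rho_h$ is continuous and the property $\Sigma(s)\ne\emptyset$ is locally constant in $\mathcal U$.

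For a family (4.2) and $\nu<(n+3)/2$, Theorem 2.1 gives

$$
\int_{\Theta'}\sum_hh^{-2\nu}\rho_h(s_\theta)^2\,d\theta<\infty .
$$

Together with Theorem 2.6, this shows that $s_\theta\notin\mathcal B$ for almost all $\theta$.

Thus, for any $y\in Y$, the set of all $\theta\in\mathbb R^{n+1}$ with $y+\sum_k\theta_kg_k\in\mathcal Y(\mathcal B\cap\mathcal O')$ is null near each of its points, hence null. Let $\mu$ be the image of the normalized Lebesgue measure on $\Theta$ under $\theta\mapsto\sum_k\theta_kg_k$. It vanishes on all translates of the Borel set $\mathcal Y(\mathcal B\cap\mathcal O')$, which is therefore shy.

As $X$ is separable, countably many sets $\mathcal O'$ cover the functions $\bar s$ of all regular local solutions for all targets. Let $\mathcal N$ be the union of the corresponding shy sets. If $y_d\notin\mathcal N$, then $\bar s\notin\mathcal B$, and both assertions follow from Theorem 3.2. □

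*Proof of Theorem 4.3.* Here $J$ is uniformly convex. Thus, for every $s\in\mathcal U$, $\mathbb Ps$ is the unique solution for the target $\mathcal Y(s)$, and it is regular. By Sard's theorem, $\mathcal U$ contains functions with any prescribed smooth noncritical germ at an interior point. Hence (i) follows from Theorems 2.7(i) and 3.2.

For (ii), choose $\bar s\in\mathcal U$ satisfying (2.13). By the implicit function theorem, we may shrink $\mathcal O'$ so that each $s\in\mathcal O'$ satisfies (2.13) at a nearby point. Let $S$ be the image under $\mathcal Y$ of $\{s\in\mathcal O:\limsup h^{-5/2}\rho_h(s)>0\}$. By Theorem 2.7(ii), $\mu(S-y)>0$ for all $y$ in the open set $\mathcal Y(\mathcal O')$.

Suppose that a probability measure $\mu'$ vanishes on all translates of $S$. After a translation, $\mu'(\mathcal Y(\mathcal O'))>0$. Then Fubini's theorem gives the contradiction

$$
0<\int\mu(S-y)\,d\mu'(y)=\int\mu'(S-g)\,d\mu(g)=0 .
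$$

So $S$ is not shy, and Theorem 3.2 completes the proof. □

### 4.2. Verification of the assumptions (A2) and (A3).

It remains to prove Lemma 4.4. The difficulty is that $\mathbb P$ has a kink, while (A2) asks for almost three derivatives. We take them in spaces of negative order.

*The state equation.* The state operator is of class $C^\infty$ from $W_0^{1,4}(\Omega)$ to $W^{-1,4}(\Omega)$. Its derivative is the left-hand side of (3.6), a compact perturbation of an isomorphism, and it is injective by (3.1). Hence $u\mapsto y_u$ extends smoothly to a neighborhood of $\bar u$ in $W^{-1,4}(\Omega)$. Displaying the dependence on the target, we see that

$$
\Phi(u,y_d)=-\Lambda^{-1}\mathcal L_{y_u}^{-1}(y_u-y_d)
$$

is locally of class $C^\infty$ from $W^{-1,4}(\Omega)\times Y$ to $X$.

Put $Z=W^{2,4/3}(\Omega)\cap W_0^{1,4/3}(\Omega)$. The linearized state $z_v$ satisfies $(z_v,\mathcal L_{y_u}\psi)=\langle v,\psi\rangle$ for all $\psi\in Z$. Since $\varphi_u\in C^2(\bar\Omega)$, it follows that

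$$
\|\Phi_uv\|_{C^1(\bar\Omega)}\le C\|\Phi_uv\|_{W^{2,4}}\le C\|z_v\|_{L^4}\le C\|v\|_{Z^*}. \tag{4.3}
$$

*The projection.* For $s$ near $\bar s$, let $1_s$ be the characteristic function of $\{\alpha<s<\beta\}$. Put $N_s=\eta\nabla s/|\nabla s|^2$, where $\eta\in C_c^\infty(\Omega)$ equals one near $\Sigma(\bar s)$ and is supported in $\{\nabla\bar s\ne0\}$. For smooth $\zeta$, differentiation of an integral over a moving domain and the divergence theorem give

$$
\mathbb P'(s)\xi=1_s\xi,\qquad\langle\mathbb P''(s)(\xi,\tilde\xi),\zeta\rangle=-\int_\Omega1_s\operatorname{div}(\xi\tilde\xi\zeta N_s)\,dx .
$$

The mapping $s\mapsto1_s$ is continuous into $L^4(\Omega)$, and $s\mapsto N_s$ is Lipschitz into $C^1(\bar\Omega)$. Hence these expressions depend continuously on $s$ as operators with values in $W^{-1,4}(\Omega)$. So $\mathbb P$ is of class $C^2$ near $\bar s$ as a mapping from $X$ to $W^{-1,4}(\Omega)$.

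The function $1_s-1_{\tilde s}$ vanishes outside $\{d(s)\le\|s-\tilde s\|_{L^\infty}\}$. Applying (2.1) to $\zeta$ and to $\nabla\zeta$, we find

$$
\begin{aligned}
\|[\mathbb P'(s)-\mathbb P'(\tilde s)]\xi\|_{W^{-1,4}}&\le C\|s-\tilde s\|_X\|\xi\|_{C^1(\bar\Omega)},\\
\|[\mathbb P''(s)-\mathbb P''(\tilde s)](\xi,\tilde\xi)\|_{Z^*}&\le C\|s-\tilde s\|_X\|\xi\|_X\|\tilde\xi\|_X .
\end{aligned} \tag{4.4}
$$

*Local inversion.* It follows that $\mathcal Y$ is of class $C^2$ near $\bar s$. From the identity $\mathcal Y(s)=y_d+\Lambda\mathcal L_y(s-\Phi(\mathbb Ps,y_d))$ we obtain

$$
\mathcal Y'(\bar s)=\Lambda\mathcal L_{\bar y}(I-K),\qquad K\xi=\Phi'(\bar u)(1_{\bar s}\xi).
$$

The operator $K$ is bounded from $L^2(\Omega)$ to $X$, hence compact both in $X$ and in $C^1(\bar\Omega)$. If $\xi=K\xi$, then $v=1_{\bar s}\xi$ satisfies $J''(\bar u)v^2=\Lambda(v-\xi,v)=0$. By (3.2), $v=0$, and so $\xi=0$. Thus $I-K$ is invertible in both spaces, and $\mathcal Y$ is a local $C^2$ diffeomorphism.

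*(A3):* Choose a compact convex set $\Omega_0\subset\Omega$ whose interior is nonempty and contains $\Sigma(\bar s)$. Take $\xi_k\in X$ with $\xi_k=x_k$ in $\Omega_0$, and set $g_k=\mathcal Y'(\bar s)\xi_k$. For $s=\bar s$ and $\theta=0$ we have $\partial_{\theta_k}s_\theta=\xi_k$. By continuity, (A3) holds if $\mathcal O'$ and $\Theta$ are small.

*(A2):* We already know that $\theta\mapsto s_\theta$ is of class $C^2$ into $X$. Write $\partial_k=\partial_{\theta_k}$ and $u_\theta=\mathbb Ps_\theta$. Differentiating $s_\theta=\Phi(u_\theta,\mathcal Y(s)+\sum_k\theta_kg_k)$ twice, we get

$$
[I-\Phi_u\mathbb P'(s_\theta)]\,\partial_k\partial_ls_\theta=\Phi_u\mathbb P''(s_\theta)(\partial_ks_\theta,\partial_ls_\theta)+\Phi''\big((\partial_ku_\theta,g_k),(\partial_lu_\theta,g_l)\big).
$$

The last term is of class $C^1$ in $\theta$ with values in $X$. By (4.3) and (4.4), the first term on the right is Lipschitz in $\theta$ with values in $C^1(\bar\Omega)$. By (4.4), the operator on the left is Lipschitz in $\theta$ as an operator in $C^1(\bar\Omega)$. It is close to $I-K$, and hence uniformly invertible. Therefore $\partial_k\partial_ls_\theta$ is Lipschitz with values in $C^1(\bar\Omega)$, and Lemma 4.4 is proved. □
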